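# Implicit Lyapunov Control of Non-stationary Quantum Targets: Controllability Suffices for Aperiodic Motion but Not for Periodic Motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A superposition of different energies, or a mixed state with such coherences, keeps moving when the control fields vanish. Converging to it therefore means tracking its free motion or approaching the closure of its free orbit. For finite-level closed quantum systems, we determine when these two tasks can be accomplished by time-invariant real-analytic feedback that vanishes on the target. Neither strong regularity nor full connectedness is assumed. If the free motion is aperiodic, both tasks are solvable exactly when the system is controllable on the states unitarily equivalent to the target. If it is periodic, the orbit must in addition be the limit of an analytic family of closed trajectories driven by regular controls, with unchanged period in the case of tracking. Whenever a local analytic law exists, an arbitrarily small implicit Lyapunov law converges from almost every initial state, after a smooth extension in the orbital case. The additional condition cannot be dropped. For every $N\ge5$ we give a controllable $N$-level system in which, for almost every pure target, no continuous time-invariant law solves either task even locally.

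## 1. Introduction

Lyapunov control computes fields for a closed quantum system by simulating a feedback law on a model. The central question about the method is whether the simulated state reaches the target. The known results fall into two groups.

I) For stationary targets, the damping law of Jurdjevic and Quinn (1978) converges under spectral and coupling conditions (Mirrahimi, Rouchon & Turinici, 2005; Wang & Schirmer, 2010a). The usual conditions are that the transition frequencies are distinct (strong regularity) and that all pairs of levels are directly coupled (full connectedness). Such systems are called ideal, and the others degenerate. Beauchard *et al.* (2007) treated degenerate Schrödinger equations by adding a bias that depends implicitly on the Lyapunov function. Cong, Meng and Liu (2012) carried this idea over to the Liouville equation, assuming that the biased system is ideal.

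II) For non-stationary targets, Altafini (2005) and Wang and Schirmer (2010a, 2010b) studied tracking of the free motion. Wang and Schirmer showed that the standard law works for most targets of an ideal system, but generally fails once either condition is dropped, even if the system is controllable. Silveira, Pereira da Silva and Rouchon (2016) handle controllable systems by following auxiliary references driven by specially chosen fields, rather than the free motion.

Cong, Meng and Liu set out to reach arbitrary superposition and mixed targets in the degenerate cases. This goal needs to be reformulated. If $\rho(t)\to\rho_f$ with bounded controls, averaging the equation over $[t,t+1]$ shows that $\rho_f$ commutes with the Hamiltonian for some constant control. Many non-diagonal targets fail this test, and no change of basis alters that. The meaningful goals are to track the free motion of $\rho_f$ or to stabilize its orbit.

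This paper characterizes when these goals can be met by time-invariant analytic laws that vanish on the target.

- For a target with aperiodic free motion, controllability is necessary and sufficient (Theorems 1–3).
- For a periodic target, there is one further necessary and sufficient condition, on nearby closed trajectories (Theorem 3).
- In both cases the implicit Lyapunov method is complete: if any analytic law works locally, an implicit Lyapunov law works too, and convergence can be made almost global.
- The further condition can fail in a controllable system with simple spectrum. In our example no continuous law exists either (Theorem 4).

The method replaces the constant bias by a small oscillating field whose clock is the phase of the moving target. Small loops with controllable linearization come from the return method of Coron (1992), and their combination with damping from Coron (1992) and Pomet (1992), for driftless systems with an external clock. Here the drift cannot be reversed and no external clock is allowed.

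Section 2 states the two problems, and Section 3 constructs the control laws. Section 4 proves convergence and determines when its hypothesis can be met. Section 5 gives examples, including the impossibility result, and Section 6 concludes.

## 2. Description of Problem

We study the $N$-level Liouville equation

$$\dot\rho=[A(u),\rho],\qquad A(u)=A_0+\sum_{k=1}^r u_kA_k,\qquad A_k=-iH_k, \tag{1}$$

where the $H_k$ are Hermitian and, without loss of generality, traceless. The state space is the compact connected manifold $M$ of density matrices unitarily equivalent to the target $\rho_f$. We assume $[H_0,\rho_f]\ne0$. Throughout, analytic means real-analytic.

Let $\mathfrak g$ be the Lie algebra generated by $A_0,\dots,A_r$, and let $G\subset SU(N)$ be its connected group. The system is *controllable* if $G$ acts transitively on $M$. This holds in particular when $\mathfrak g=\mathfrak{su}(N)$.

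The free motion is $\rho_d(t)=e^{tA_0}\rho_fe^{-tA_0}$. Its closure $\mathcal O$ is an orbit of a compact torus. Hence $\mathcal O$ is the image of an analytic embedding

$$\sigma_0:\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d\to M,\qquad \rho_d(t)=\sigma_0(\nu t),$$

where $\nu\in\mathbb R^d$ has rationally independent components. The target is *periodic* if $d=1$, in which case we take $\nu>0$. It is *aperiodic* if $d\ge2$, that is, if two of its nonzero coherences oscillate at incommensurate frequencies.

There are two control objectives.

**Tracking.** Find $u=k(\rho,\rho_d)$, vanishing when $\rho=\rho_d$, that makes the set $\{\rho=\rho_d\}\subset M\times\mathcal O$ asymptotically stable.

**Orbital stabilization.** Find $u=k(\rho)$, vanishing on $\mathcal O$, that makes $\mathcal O$ asymptotically stable.

A *local* solution need only be defined near the target set. If it is merely continuous, stability refers to all solutions of the closed loop. An *almost global* solution is defined everywhere and also attracts every $\rho(0)$ outside a closed null subset of $M$. For tracking, that subset may depend on $\rho_d(0)$.

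For a smooth law the exceptional set cannot be removed. Attraction of the whole compact state space would be uniform, whereas the time-$t$ maps are onto.

Put

$$B_k(t)=e^{-tA_0}A_ke^{tA_0},\qquad \mathfrak v=\operatorname{span}\{B_k(t):t\in\mathbb R,\ 1\le k\le r\}.$$

**Lemma 1:** If either problem has a continuous local solution, the system is controllable. If the system is controllable, $\mathfrak v$ generates $\mathfrak g$.

**Proof:** Trajectories stay in orbits of the compact group $\overline G$, and $\mathcal O\subset\overline G\rho_f$. Under the first hypothesis, $\overline G\rho_f$ therefore contains a neighborhood of $\rho_f$, and so equals $M$. Thus $\overline G$ is transitive under either hypothesis.

If a projector $\Pi\ne0,I$ commuted with $\mathfrak g$, then $\operatorname{tr}(\Pi\rho)$ would be constant on $M$. This is false because $\rho_f$ is not scalar. Hence $\mathfrak g\subset\mathfrak{su}(N)$ acts irreducibly, has trivial center, and is semisimple. Consequently $G=\overline G$, which proves the first claim.

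The space $\mathfrak v$ is invariant under $\operatorname{ad}A_0$ and contains $A_1,\dots,A_r$. It therefore generates an ideal of codimension at most one. By semisimplicity this ideal is $\mathfrak g$. □

## 3. Design of control laws

Let $U_u$ be the propagator, defined by $\dot U_u=A(u)U_u$ and $U_u(0)=I$. We call an analytic control $u:\mathbb R\to\mathbb R^r$ *regular* if

$$\operatorname{span}\{U_u(t)^{-1}A_kU_u(t):t\in\mathbb R,\ 1\le k\le r\}=\mathfrak g. \tag{2}$$

By analyticity, any time interval gives the same span. Time shifts preserve regularity. Condition (2) will take over the role of strong regularity and full connectedness.

**Definition:** An *ideal deformation* of the target consists of maps $\sigma_s(\theta)\in M$, $\gamma_s(\theta)\in\mathbb R^r$ and $\nu_s\in\mathbb R^d$, analytic in $(s,\theta)\in(-s_0,s_0)\times\mathbb T^d$, such that:

i) $\sigma_0$ is the embedding of Section 2, $\gamma_0=0$ and $\nu_0=\nu$;

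ii) for every $\theta$, the curve $\sigma_s(\theta+\nu_st)$ solves (1) with the control $\gamma_s(\theta+\nu_st)$;

iii) these controls are regular for $s>0$.

The deformation is *isochronous* if $\nu_s=\nu$ for all $s$.

The law will steer toward the deformed target $\sigma_s$, while $s$ decreases with the remaining error. We first choose a measure of error with no intermediate critical values.

Let $p_1>\dots>p_{b+1}$ be the distinct eigenvalues of $\rho_f$. For $\rho\in M$, let $\Pi_a(\rho)$ be the spectral projector for $p_1,\dots,p_a$, and let $n_a$ be its rank. Let $\Psi_a(\rho)\in\Lambda^{n_a}\mathbb C^N$ be the wedge product of an orthonormal basis of its range. Define

$$L(\rho,\sigma)=1-\prod_{a=1}^bF_a,\qquad F_a=|\langle\Psi_a(\rho),\Psi_a(\sigma)\rangle|^2 . \tag{3}$$

For pure states, $L$ is the infidelity.

**Lemma 2:** The function $L:M\times M\to[0,1]$ is analytic, invariant under simultaneous unitary conjugation, and zero on the diagonal. It satisfies $L\ge c\|\rho-\sigma\|^2$ for some $c>0$. Moreover, $\partial_\rho L\ne0$ wherever $0<L<1$.

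**Proof:** The projector $\Pi_a$ is a polynomial in $\rho$, and $F_a=\operatorname{tr}\Lambda^{n_a}(\Pi_a(\rho)\Pi_a(\sigma))$. This gives the first assertions.

The number $F_a$ is the product of the squared cosines of the principal angles between the two ranges. Hence $L\ge\|\Pi_a(\rho)-\Pi_a(\sigma)\|_{\rm op}^2$ for each $a$. The lower bound follows from $\rho=p_{b+1}I+\sum_a(p_a-p_{a+1})\Pi_a(\rho)$.

Finally, apply $e^{t\sigma}$ to the nested ranges of the $\Pi_a(\rho)$. This defines a smooth curve in $M$ through $\rho$. The generator $\hat\sigma$ induced on $\Lambda^{n_a}\mathbb C^N$ has a simple largest eigenvalue $\mu_a$, with eigenvector $\Psi_a(\sigma)$. If $L<1$, then along the curve

$$\frac{d}{dt}\Big|_{t=0}\log F_a=2\big(\mu_a-\langle\Psi_a(\rho),\hat\sigma\Psi_a(\rho)\rangle\big)\ge0,$$

with equality only if $F_a=1$. Thus $L$ has nonzero derivative when $0<L<1$. □

Given an ideal deformation, set

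$$W(\rho,\theta,s)=L(\rho,\sigma_s(\theta)),\qquad h_k=\partial_\rho W\cdot[A_k,\rho].$$

Two states driven by the same control keep the same value of $L$. Condition ii) therefore gives the identity

$$\partial_\rho W\cdot[A(\gamma_s(\theta)),\rho]+\partial_\theta W\cdot\nu_s=0\qquad\text{for all }(\rho,\theta,s). \tag{4}$$

For tracking, we use an isochronous deformation and read $\theta$ from $\rho_d=\sigma_0(\theta)$. The Lyapunov function is defined implicitly by

$$V=W(\rho,\theta,\varepsilon V). \tag{5}$$

For orbital stabilization, we define it by

$$V=\min_{\theta}W(\rho,\theta,\varepsilon V), \tag{6}$$

and take $\theta$ to be the minimizer.

**Lemma 3:** For small $\varepsilon>0$, equation (5) has a unique solution $V\in[0,1]$, analytic on $M\times\mathcal O$. The same holds for (6) near $\mathcal O$. There the minimizer is unique and analytic, and $\partial_\theta^2W$ is positive definite at it. In both cases $V$ vanishes exactly on the target set.

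**Proof:** Take $\varepsilon$ so small that $\varepsilon|\partial_sW|\le1/2$ for $0\le s\le\varepsilon$. The right sides of (5) and (6) are then contractions of $[0,1]$ in $V$.

For $s=0$ and $\rho\in\mathcal O$, Lemma 2 shows that $W(\rho,\cdot,0)$ has a unique minimum and that it is nondegenerate. By compactness and the implicit function theorem, this persists analytically for $\rho$ near $\mathcal O$ and small $s$. The implicit function theorem then makes $V$ analytic. Finally, $V=0$ solves (5) or (6) exactly on the target set. □

In both problems the control law is

$$u_k=\gamma_{s,k}(\theta)+v_k,\qquad v_k=-\varepsilon h_k(\rho,\theta,s),\qquad s=\varepsilon V. \tag{7}$$

It is analytic and time-invariant, has size $O(\varepsilon)$, and vanishes on the target set.

For tracking we have $\dot\theta=\nu_s$, and for orbital stabilization we have $\partial_\theta W=0$. In either case (4) yields

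$$\dot V=-\frac{\varepsilon\sum_kh_k^2}{1-\varepsilon\,\partial_sW}\le0. \tag{8}$$

## 4. Convergence analysis

We use two facts of analytic geometry (Łojasiewicz, 1965).

- *Łojasiewicz inequality.* If $f,g$ are analytic near a compact semianalytic set on which $f=0$ implies $g=0$, then $|f|\ge c|g|^q$ on that set, for some $c>0$ and $q>1$.
- *Curve selection.* If $z$ is in the closure of a semianalytic set, some analytic arc $z_s$ with $z_0=z$ lies in that set for small $s>0$.

**Theorem 1:** Let the system be controllable.

(a) If the target has an isochronous ideal deformation, then (5) and (7) solve the tracking problem almost globally for every small $\varepsilon>0$.

(b) If the target has an ideal deformation, then (6) and (7) stabilize $\mathcal O$ locally. There is an arbitrarily small smooth law on $M$ that agrees with (7) near $\mathcal O$ and stabilizes $\mathcal O$ almost globally.

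In both cases the error of each attracted trajectory is $O(t^{-\alpha})$ for some $\alpha>0$.

**Proof:** We first show that $V$ cannot keep a constant value in $(0,1)$ for $0\le t\le1$. Suppose it does. Then $s>0$ is constant, and all $h_k$ vanish by (8). Thus $u=\gamma_s(\theta(t))$.

We claim that $\dot\theta=\nu_s$. This is given in case (a). In case (b), differentiate (4) in $\theta$, and differentiate $\partial_\theta W=0$ along the trajectory. The results are

$$\partial_\theta\partial_\rho W\cdot\dot\rho+\sum_kh_k\,\partial_\theta\gamma_{s,k}+\partial_\theta^2W\,\nu_s=0,\qquad 
\partial_\theta\partial_\rho W\cdot\dot\rho+\partial_\theta^2W\,\dot\theta=0 .$$

Since $h_k=0$ and $\partial^2_\theta W$ is invertible, the claim follows.

So $\rho(t)$ and $\sigma_s(\theta(t))$ are driven by the same regular control. By the invariance of $L$, the equations $h_k=0$ become

$$\partial_\rho L\big(\rho(0),\sigma_s(\theta(0))\big)\cdot\big[U_u(t)^{-1}A_kU_u(t),\rho(0)\big]=0 .$$

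By (2) and controllability, these tangent vectors span $T_{\rho(0)}M$. Hence $\partial_\rho L=0$, which contradicts Lemma 2.

Let $\varphi_t$ be the closed-loop flow. Consider the compact forward-invariant set $\{V\le c_0\}$, where $c_0<1$ is arbitrary in (a) and small in (b). On it, the analytic function $V-V\circ\varphi_1$ is nonnegative and vanishes only where $V=0$. The Łojasiewicz inequality gives

$$V\circ\varphi_1\le V-cV^q,$$

so $V(t)=O(t^{-1/(q-1)})$. By Lemma 2, $\|\rho-\sigma_0(\theta)\|=O(\sqrt V)$. This proves asymptotic stability and the rate.

In (a), the remaining initial states are those with $V=1$, that is, $L(\rho(0),\sigma_\varepsilon(\theta(0)))=1$. They form a proper analytic subset of $M$, which is closed and null. Part (b) is completed by the next proposition, whose proof uses the density functions of Rantzer (2001).

**Proposition 1:** The local law $k^0$ in (b) agrees near $\mathcal O$ with an arbitrarily small smooth law on $M$ whose basin has full measure.

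**Proof:** The fields $X_j(\rho)=[A_j,\rho]$ preserve the unitarily invariant volume on $M$. Let $f^0=X_0+\sum_{j\ge1}k^0_jX_j$.

The function $S=\int_0^1V\circ\varphi_t\,dt$ vanishes on $\mathcal O$. At all other nearby points $S>0$ and $f^0S<0$. Rescale $S$ so that $\{S\le3\}$ is a small compact neighborhood of $\mathcal O$ in the interior of its domain. Put $m_0=\exp(-\Lambda/(3-S))$ on $\{S<3\}$ and $m_0=0$ elsewhere. For large $\Lambda$,

$$\operatorname{div}(m_0f^0)=m_0\Big(\operatorname{div}f^0-\frac{\Lambda\, f^0S}{(3-S)^2}\Big)\ge0\quad\text{on }\{1\le S<3\}.$$

By the Stone–Weierstrass theorem, there is a polynomial $g$ on $M$ with zero mean that is positive outside $\{S<1\}$. The $X_j$ act as skew-adjoint operators on the finite-dimensional space of polynomial functions of degree at most $\deg g$. By controllability, their common kernel consists of the constants. Hence

$$g=\sum_{j=0}^rX_jg_j$$

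for some polynomials $g_j$. Add a large constant to $g_0$, so that $g_0>0$ and the ratios $g_j/g_0$, $j\ge1$, are small.

For $\delta>0$ define

$$m=m_0+\delta g_0,\qquad \tilde k_j=\frac{m_0k_j^0+\delta g_j}{m}.$$

This law is small, because it is a convex combination of $k^0_j$ and $g_j/g_0$. Its closed-loop field $\tilde f$ satisfies

$$\operatorname{div}(m\tilde f)=\operatorname{div}(m_0f^0)+\delta g>0\quad\text{outside }\{S<1\}.$$

Use $k^0$ on $\{S\le1/2\}$, use $\tilde k$ outside $\{S<1\}$, and take a smooth convex combination in between. As $\delta\to0$, $\tilde k\to k^0$ uniformly on $\{S\le2\}$. For small $\delta$, the function $S$ thus still decreases strictly on $\{0<S\le2\}$, so this set lies in the basin.

The complement $E$ of the basin is compact and invariant. Differentiating its $m$-weighted volume along the flow gives $\int_E\operatorname{div}(m\tilde f)=0$. Hence $E$ is null. This proves Proposition 1 and Theorem 1. □

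We next determine when ideal deformations exist.

**Theorem 2:** Let the system be controllable. There is a time $T_0$, depending only on $H_0,\dots,H_r$, for which the following hold.

(a) Every aperiodic target, and every periodic target of minimal period at least $T_0$, has an isochronous ideal deformation.

(b) Suppose that $H_0$ has simple spectrum and that, in its eigenbasis, $\rho_f$ has exactly one nonzero entry above the diagonal. Then the target has an ideal deformation.

**Proof:** The main step is to reproduce the free propagator exactly, at a fixed time, with arbitrarily small regular controls.

**Proposition 2:** There is $T_0$ such that for each $T\ge T_0$ there are $T$-periodic controls $w_s(t)$, analytic in $(s,t)$ for small $s$, with $w_0=0$ and

$$U_{w_s}(T)=e^{TA_0}, \tag{9}$$

which are regular for $s\ne0$.

**Proof:** Put $\mathfrak v^1=\mathfrak v$ and $\mathfrak v^{j+1}=[\mathfrak v,\mathfrak v^j]$. By Lemma 1, $\mathfrak g=\mathfrak v^1+\dots+\mathfrak v^\kappa$ for some $\kappa$. Computing modulo $s^{\kappa+1}$, form the nilpotent Lie algebra $\mathfrak n=\bigoplus_{j\le\kappa}s^j\mathfrak v^j$, which is generated by $s\mathfrak v$.

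For $w\in L^2(0,T;\mathbb R^r)$, the matrix $Q(t)=e^{-tA_0}U_{sw}(t)$ solves $\dot Q=s\sum_kw_kB_k\,Q$. Its Magnus expansion is

$$\log Q(T)=\sum_{j=1}^{\kappa}s^j\Omega_j(w)+s^{\kappa+1}E(s,w). \tag{10}$$

Here $\Omega_j(w)\in\mathfrak v^j$ is a continuous homogeneous polynomial of degree $j$ in $w$, and $E$ is analytic with values in $\mathfrak g$. Regard $\Omega=(\Omega_1,\dots,\Omega_\kappa)$ as a map into $\mathfrak n$. We look for a *submersive zero* of $\Omega$, meaning a zero at which the differential is onto. Such zeros persist under $C^1$-small perturbations.

*Step 1: a model map.* Let $g$ range over finite products of factors $e^{sy}$ with $y\in\mathfrak v$. The spaces $\operatorname{Ad}_g(s\mathfrak v)$ span a subspace of $\mathfrak n$ that contains $s\mathfrak v$ and is invariant under $\operatorname{ad}(s\mathfrak v)$. So they span $\mathfrak n$, and finitely many elements $g_i$ suffice.

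Concatenate the words $g_ie^{s\cdot0}g_i^{-1}$. Their product is $I$, and varying the zero letters produces all of $\mathfrak n$. Hence, for some $m$, the polynomial map

$$\Theta:\mathfrak v^m\to\mathfrak n,\qquad \Theta(y)=\log(e^{sy_m}\cdots e^{sy_1}),$$

has a submersive zero.

*Step 2: averaging.* Define $\mathcal G:\mathfrak v\to\mathfrak v$ by letting $\mathcal Gy$ be the time average of $\sum_k\langle B_k(t),y\rangle B_k(t)$. A nonzero trigonometric sum has positive mean square, so $\mathcal G$ is invertible.

Divide $[0,T]$ into $m$ equal intervals. On the $i$-th interval put

$$w^y_k(t)=\frac mT\,\langle B_k(t),\mathcal G^{-1}y_i\rangle .$$

In the rescaled time $mt/T$, the generator of $Q$ is uniformly bounded. As $T\to\infty$, it converges weakly to $sy_i$ on the $i$-th unit interval. Its iterated integrals converge as well, so $\Omega(w^y)\to\Theta(y)$.

These maps are polynomials in $y$ of degree at most $\kappa$, so the convergence is locally $C^1$. Thus $y\mapsto\Omega(w^y)$ has a submersive zero for all $T\ge T_0$.

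Fix such a $T$, and replace $w^y$ by a sufficiently long partial Fourier sum on $[0,T]$. By $L^2$-continuity, a submersive zero $y^*$ persists. Now $w^y$ is a $T$-periodic trigonometric polynomial, linear in $y$.

*Step 3: exact closure.* Choose linear maps $\pi_j:\mathfrak g\to\mathfrak v^j$ with $\sum_j\pi_j=\mathrm{id}$. Put

$$\Phi_j(s,y)=\Omega_j(w^y)+s^{\kappa+1-j}\pi_jE(s,w^y).$$

Then $\log Q(T)=\sum_js^j\Phi_j$, and $y^*$ is a submersive zero of $\Phi(0,\cdot)$. The implicit function theorem gives an analytic curve $y(s)$ of submersive zeros of $\Phi(s,\cdot)$. The controls $w_s=s\,w^{y(s)}$ satisfy (9).

For $s\ne0$, the map $y\mapsto\sum_js^j\Phi_j$ is a submersion into $\mathfrak g$ at $y(s)$. The first variation of $U_u(T)$ is

$$U_u(T)\int_0^T\sum_k\delta u_k\,U_u^{-1}A_kU_u\,dt .$$

Hence (2) holds, and Proposition 2 is proved. □

For (a), choose $n\in\mathbb Z^d$ with $0<n\cdot\nu\le2\pi/T_0$. When $d\ge2$ this is possible because $\mathbb Z^d\cdot\nu$ is dense in $\mathbb R$. When $d=1$, take $n=1$. Put

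$$T=\frac{2\pi}{n\cdot\nu},\qquad \tau(\theta)=\frac{n\cdot\theta}{n\cdot\nu}\pmod T.$$

By (9), $R_s(t)=U_{w_s}(t)e^{-tA_0}$ is $T$-periodic. Define

$$\sigma_s(\theta)=R_s(\tau(\theta))\,\sigma_0(\theta)\,R_s(\tau(\theta))^{-1},\qquad\gamma_s(\theta)=w_s(\tau(\theta)). \tag{11}$$

Along $\theta+\nu t$, this state is a fixed matrix conjugated by $U_{w_s}(\tau(\theta)+t)$. Thus (11) is an isochronous ideal deformation.

For (b) we need a test of regularity, in the manner of Sontag (1992). The time derivatives of $U_u^{-1}A_kU_u$ have the form $U_u^{-1}CU_u$, where $C\in\mathfrak g$ is polynomial in $u$ and its derivatives. For a regular control from Proposition 2, finitely many of these matrices span $\mathfrak g$ at $t=0$. Taking a minor, we obtain a nonzero polynomial $\Delta$ in a jet $\mathrm j u=(u,\dot u,\dots,u^{(J)})$ such that

$$u\text{ analytic and }\Delta(\mathrm ju(t))\ne0\text{ for some }t\quad\Longrightarrow\quad u\text{ is regular}. \tag{12}$$

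Let $(j,l)$ be the nonzero entry, $\lambda_a$ the energies, and $T=2\pi/|\lambda_j-\lambda_l|$. Choose $m$ so large that $e^{TA_0/m}$ has simple eigenvalues. Apply the control $s\,w(t/\tau)$, where $w$ is a 1-periodic trigonometric polynomial and $\tau$ is near $T/m$.

The propagator at time $\tau$ is $R\operatorname{diag}(e^{-i\phi_a})R^{-1}$. The unitary $R$ and the phases $\phi_a$ are analytic in $(s,\tau)$, with $R=I$ and $\phi_a=\tau\lambda_a$ at $s=0$. Solve $|\phi_j-\phi_l|=2\pi/m$ analytically for $\tau=\tau(s)$. The trajectory from $R\rho_fR^{-1}$ then closes at time $m\tau(s)$.

Choose $w$ so that the lowest-degree homogeneous part of $\Delta$ is nonzero at the initial jet of $w(mt/T)$. By (12), the controls are regular for small $s\ne0$. Parametrizing the closed trajectories by their phase gives an ideal deformation. □

For example, suppose that $H_0$ has simple spectrum and that the gaps of distinct pairs of levels are pairwise incommensurate. Then each non-stationary target falls under (a) or (b). Its orbit can therefore be stabilized almost globally with any control Hamiltonians that make the system controllable.

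If an external clock is allowed, no restriction on the target remains.

**Corollary 1:** Let the system be controllable and $T\ge T_0$. There is one arbitrarily small analytic law $k(t,\rho,\rho_d)$, $T$-periodic in $t$, that tracks every free motion in $M$ almost globally.

**Proof:** The proof of Theorem 1(a) uses only that $\theta$ follows a fixed analytic flow on a compact analytic manifold. Apply it with $\theta=(t,\rho_d)\in(\mathbb R/T\mathbb Z)\times M$, $\sigma_s=R_s(t)\rho_dR_s(t)^{-1}$ and $\gamma_s=w_s(t)$. □

Without an external clock, ideal deformations are necessary as well as sufficient.

**Theorem 3:** For a non-stationary target, the following are equivalent:

i) the orbital problem has an analytic local solution;

ii) the system is controllable and the target has an ideal deformation;

iii) the orbital problem has arbitrarily small, smooth, almost global solutions, given near $\mathcal O$ by (6) and (7).

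The same holds for tracking, with an isochronous deformation in ii) and the globally analytic law (5), (7) in iii). For an aperiodic target, all these statements are equivalent to controllability.

**Proof:** Theorem 1 gives ii) ⇒ iii), and iii) ⇒ i) is immediate. By Lemma 1 and Theorem 2(a), it remains to construct the deformation from i) when the target has minimal period $T$.

We use a return map $P$. For tracking, it is the time-$T$ map on $M$, with $\rho_d(0)=\rho_f$. For the orbital problem, it is the first-return map to an analytic hypersurface through $\rho_f$ transverse to $\mathcal O$. In either case we use coordinates $x$ centered at $\rho_f$. The next proposition is a return-map version of the condition of Brockett (1983).

**Proposition 3:** Let $k$ be a continuous local solution of either problem for a periodic target. For every $\epsilon>0$ there is $\delta>0$ with the following property. If a smooth law $k'$ satisfies $|k'-k|<\delta$ and $|e|<\delta$, then the return map $P'$ of $k'$ satisfies

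$$P'(x)=x+e$$

for some $|x|<\epsilon$. Along the corresponding trajectory $|u|<\epsilon$, and the return time differs from $T$ by less than $\epsilon$.

**Proof:** By the Arzelà–Ascoli theorem, as $k'\to k$, solutions on bounded intervals have subsequences converging to solutions for $k$. By stability, the only solution for $k$ starting at $\rho_f$ is the free motion. Hence, for small $\delta$, the map $P'$ is defined and continuous on a fixed small ball $S$, and the last assertions hold there. Take the radius $r_2$ of $S$ below $\epsilon$.

By asymptotic stability, we can choose radii $r_0<r_1<r_2$ and an integer $m$ such that, for the law $k$:

- all returns from $|x|\le r_1$ lie in $|x|<r_2/2$;
- all returns from $|x|\le r_0$ lie in $|x|<r_1/2$;
- every $m$-th return from $|x|\le r_1$ lies in $|x|<r_0/2$.

Let $S_0=\{|x|\le r_0\}$, $S_1=\{|x|<r_1\}$ and $f=P'-e$. For small $\delta$, the same compactness argument shows that $f^m$ is defined on $S_1$, that $f^j(S_0)\subset S_1$ for $j\le m$, and that $f^m(S_1)\subset S_0$.

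Browder's theorem (1959) states that these properties force a fixed point in $S_0$ whenever $S_0\subset S_1\subset S$ are convex, $S_0$ is closed, $S_1$ and $S$ are open, and $f$ is continuous on $S$ with relatively compact image. Proposition 3 follows. □

Now let $k$ be analytic. Following the idea of Coron (1994), we show that a generic perturbation of $k$ makes the resulting controls regular.

Add to $k$ a trigonometric polynomial $p(\theta)$. For tracking, $\theta=\nu t$. For the orbital problem, $\theta=\vartheta(\rho)$, where $\vartheta$ is an analytic extension of $\sigma_0^{-1}$ to a neighborhood of $\mathcal O$. Let $P_p$ be the return map, and let $u_{x,p}(t)$ be the control generated from $x$. Fix times $0<t_0<\dots<t_n<T$, where $n=\dim M$.

At $(x,p)=(0,0)$, a variation of $p$ produces

$$\delta u(t)=\delta p(\nu t)+K(t)\,\delta\rho(t).$$

Here $K$ is the state derivative of $k$, and $\delta\rho$ is the response of the linearization of (1) to $\delta u$. Any smooth $\delta u$ on $[0,t_n]$ is obtained by taking $\delta p=\delta u-K\delta\rho$. The map $\delta p\mapsto\delta u$ is continuous in $C^J[0,t_n]$, and $T$-periodic trigonometric polynomials are dense in that space. So there is a finite-dimensional space $\mathcal P$ of them for which

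$$(x,p)\mapsto\big(\mathrm ju_{x,p}(t_0),\dots,\mathrm ju_{x,p}(t_n)\big)$$

is an analytic submersion near $(0,0)$.

The set where $\Delta$ vanishes at all $n+1$ jets is then a finite union of submanifolds of codimension at least $n+1$. Since $x$ has at most $n$ components, the projection of this set to $\mathcal P$ is null.

By Proposition 3, $P_p$ has a fixed point arbitrarily close to $0$ for every sufficiently small $p$. Hence $(0,0)$ lies in the closure of the semianalytic set

$$\Big\{(x,p):\ P_p(x)=x,\ \ \sum_i\Delta(\mathrm ju_{x,p}(t_i))^2>0\Big\}.$$

Curve selection gives an analytic arc $(x_s,p_s)$ issuing from $(0,0)$ into this set. The corresponding trajectories and controls are periodic, with an analytic period $T_s$ that equals $T$ for tracking. They are regular for $s>0$ by (12). Parametrizing them by $\theta=2\pi t/T_s$ gives the required deformation. □

## 5. Examples

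### 5.1 The three-level system of Cong, Meng and Liu

Take

$$H_0=\operatorname{diag}(0.3,0.6,0.9),\qquad H_1=|1\rangle\langle2|+|1\rangle\langle3|+\text{h.c.},\qquad \psi_f=(1,\sqrt2,0)/\sqrt3 .$$

The vector $\psi_f$ is not an eigenvector of $H_0+uH_1$ for any $u$. So no bounded control makes the state converge to this point.

The space $\mathfrak v$ consists of the matrices $-i(z|1\rangle\langle2|+z'|1\rangle\langle3|+\text{h.c.})$. None of its nonzero elements has $\psi_f$ as an eigenvector, because the first two components of $\psi_f$ have distinct nonzero moduli. Hence $[\mathfrak v,\rho]$ is the whole four-dimensional tangent space for $\rho$ near $\mathcal O$.

The local argument of Theorem 1 therefore applies with $\sigma_s=\sigma_0$ and $\gamma_s=0$. By Theorem 3, both tracking and orbital stabilization can be achieved almost globally.

### 5.2 A controllable system for which both problems are unsolvable

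Scalar terms do not affect (1), so we do not remove traces here. For $N\ge5$, let

$$H_0=\sum_{j=0}^{N-1}j\,|j\rangle\langle j|,\qquad H_1=|0\rangle\langle0|+D+D^\dagger,\qquad D=\sum_{j=0}^{N-2}|j\rangle\langle j+1|. \tag{13}$$

**Theorem 4:** The system (13) generates $\mathfrak{su}(N)$ modulo scalars. Suppose that $\rho_f$ has a simple eigenvalue whose eigenvector $\psi$ satisfies

$$\psi_0\ne0,\qquad\psi_{N-1}\ne0,\qquad\operatorname{Im}(\bar\psi_1\psi_2^2\bar\psi_3)\ne0. \tag{14}$$

Then neither tracking nor orbital stabilization has a continuous local solution. In particular, this holds for almost every pure target and for almost every target with distinct eigenvalues.

**Proof:** Write

$$B(t)=e^{-tA_0}A_1e^{tA_0}=Z+X\cos t+Y\sin t,$$

where $Z=-i|0\rangle\langle0|$, $X=-i(D+D^\dagger)$ and $Y=D^\dagger-D$. The complexified Lie algebra contains $|0\rangle\langle0|$, $D$ and $D^\dagger$. Since $[\,|0\rangle\langle j|,D\,]=|0\rangle\langle j+1|$, it contains all $|0\rangle\langle j|$ and their adjoints. This proves the first claim.

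By (14), the target has minimal period $2\pi$.

*Step 1: seven independent directions.* Let $K_1,\dots,K_7$ denote

$$A_0,\quad Z,\quad X,\quad Y,\quad [Z,X],\quad [Z,Y],\quad [X,Y].$$

We have $[X,Y]=-2i(|0\rangle\langle0|-|N-1\rangle\langle N-1|)$. So the $iK_j$ form a basis of the real space of matrices

$$C=\alpha H_0+\beta|0\rangle\langle0|+\beta'|N-1\rangle\langle N-1|+\Big(z'|0\rangle\langle1|+z\sum_{j\ge1}|j\rangle\langle j+1|+\text{h.c.}\Big),$$

with $\alpha,\beta,\beta'$ real and $z,z'$ complex.

If $C$ commutes with $\rho_f$, then $C\psi=\mu\psi$ with $\mu$ real. Taking the imaginary part of $\bar\psi_j(C\psi)_j$ for $j=0,1,2$ gives successively $\operatorname{Im}(C_{j,j+1}\bar\psi_j\psi_{j+1})=0$. By (14), $\bar\psi_1\psi_2$ and $\bar\psi_2\psi_3$ are independent over $\mathbb R$, so $z=0$. Rows 2 and 3 then give $\alpha=\mu=0$. Rows $N-1$, $1$ and $0$ give $\beta'=z'=\beta=0$.

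Thus the tangent vectors $\xi_j=[K_j,\rho_f]$ are linearly independent.

*Step 2: the propagator over one period.* Let $U$ be the propagator of a control with $|u|\le\epsilon$ over a time $2\pi(1+\eta)$, where $|\eta|\le\epsilon$. We claim that, for small $\epsilon$,

$$\log U=\sum_{j=1}^7a_jK_j+O(\epsilon|a|)\quad\text{for some }a\in\mathbb R^7\text{ with }a_7\ge0,\ |a|=O(\epsilon). \tag{15}$$

Rescale time to $[0,2\pi]$ and absorb the factor $1+\eta$ into $u$. Since $e^{2\pi A_0}=I$, we have $U=Q(2\pi)$, where $\dot Q=(\eta A_0+uB)Q$ and $Q(0)=I$.

Write $u=\ell+\dot f$. Here $\ell\in\operatorname{span}\{1,\cos t,\sin t\}$, and $f$ is periodic with Fourier modes $|n|\ge2$ only. Both are $O(\epsilon)$ uniformly. Put

$$\lambda=|\eta|+\|\ell\|_\infty,\qquad q=\int_0^{2\pi}f^2\,dt.$$

We remove $\dot f$ by the transformation customary for quadratic obstructions (see Beauchard & Marbach, 2018):

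$$Q(t)=e^{f(t)B(t)}\,\tilde Q(t)\,e^{-f(0)B(0)}.$$

The generator of $\tilde Q$ is

$$\eta A_0+\ell B-f\dot B+\tfrac12f^2[B,\dot B]+O(|\eta||f|+|f|^3).$$

Direct computation gives

$$\int_0^{2\pi}f\dot B\,dt=0,\qquad[B,\dot B]=[Z,\dot B]+K_7,\qquad[\dot B(t),\dot B(t')]=-\sin(t-t')\,K_7 .$$

The term $f\dot B$ has $L^1$ norm $O(\sqrt q)$, and the other terms have $L^1$ norm $O(\lambda+q)$. The Magnus expansion therefore yields

$$\log\tilde Q(2\pi)=2\pi\eta A_0+\int_0^{2\pi}\ell B\,dt+\frac12\int_0^{2\pi}f^2[Z,\dot B]\,dt+a_7K_7+O(\epsilon(\lambda+q)),$$

where

$$a_7=\frac q2-\frac12\int_0^{2\pi}fy\,dt,\qquad y(t)=\int_0^t\sin(t-t')f(t')\,dt' .$$

Now $\ddot y+y=f$, and $f$ is orthogonal to the homogeneous solutions. Hence

$$\int_0^{2\pi}fy\,dt=2\pi\sum_{|n|\ge2}\frac{|\hat f_n|^2}{1-n^2}\in[-q/3,\,0],$$

so $q/2\le a_7\le 2q/3$.

The first two terms of the expansion define $(a_1,\dots,a_4)$, whose norm is comparable to $\lambda$. The third defines $a_5,a_6=O(q)$. Thus $|a|$ is comparable to $\lambda+q$. Finally, $U$ is the conjugate of $\tilde Q(2\pi)$ by $e^{f(0)B(0)}=I+O(\epsilon)$. This proves (15).

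*Step 3: contradiction.* Suppose that a continuous local solution exists. Use a chart of $M$ centered at $\rho_f$. In the orbital case, take as the section a hyperplane that contains $\xi_7$ and is transverse to $\xi_1$.

Approximate the law uniformly by a smooth one, and apply Proposition 3 with $e=-\zeta\xi_7$ for a small $\zeta>0$. We obtain a state $x$ with $|x|<\epsilon$ that is displaced by exactly $-\zeta\xi_7$ under a propagator as in Step 2. By (15),

$$\sum_{j=1}^6a_j\xi_j+(a_7+\zeta)\xi_7=O(\epsilon|a|).$$

Since $a_7\ge0$ and the $\xi_j$ are independent, the left side has norm at least $c\max(|a|,\zeta)$, with $c>0$ independent of $\epsilon$. This is impossible for small $\epsilon$. □

The obstruction has a physical reading. Over one period, the constant and resonant parts of the field move the state at first order, so they must nearly vanish on an almost closed trajectory. The remaining harmonics all lie above resonance and produce a level shift of only one sign. A stabilizing law would have to compensate errors of both signs.

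The obstruction disappears if the law may use a slower external clock, by Corollary 1. It also disappears under any sufficiently small change of the energies that makes $(\lambda_2-\lambda_1)/(\lambda_3-\lambda_2)$ irrational. The system then remains controllable and the targets (14) become aperiodic, so Theorem 3 applies.

## 6. Conclusion

For non-stationary targets of the finite-level Liouville equation, strong regularity and full connectedness are not needed. An aperiodic target can be tracked, and its orbit closure stabilized, almost globally by time-invariant feedback exactly when the system is controllable. For a periodic target of a controllable system, an analytic local law exists exactly when there is an ideal deformation, isochronous in the case of tracking. An implicit Lyapunov law then works as well. Theorem 4 shows that controllability alone is not enough in this case.

Three limitations remain. The periodic criterion is not a finite algebraic test, its necessity is proved only for analytic laws, and we have not estimated the time $T_0$ or the convergence exponent $\alpha$.
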